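# On Slices, Sparsity, and Poisson Tensor Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Poisson CP model is fitted to a sparse count tensor with one short mode, the factor matrix of that mode can come out almost entirely zero. We ask whether such zeros have to reflect structure in the data, and we show that they do not. Suppose that there are $K$ slices, none of them dominant, and that the rank $R$ is a large multiple of the number of counts per index in the other two modes. Then, for every diffuse source distribution, every maximum likelihood fit has with high probability at most $K+R$ nonzeros in its $K\times R$ factor. For $R=K$ and equally likely slices, the components are exactly the rank-one fits of the individual slices. The same happens when random slice labels are attached to an arbitrary count matrix with row and column sums at most $d$, and there we find the sharp threshold $d\sim\sqrt K$. As a consequence, maximum likelihood can miss a correctly specified model whose components are perfectly separated.

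## 1. Introduction

Count tensors often have two long modes and a short one, such as terms, authors, and journals. An index of a long mode may be seen only a few times, while each slice of the short mode holds thousands of counts. The short factor therefore looks like the most trustworthy part of a factorization.

Let $\mathcal X$ be a count tensor of size $I\times J\times K$. Following Chi and Kolda [3], we fit the model

$$m_{ijk}=\sum_{r=1}^R\lambda_r\,a_{ir}b_{jr}c_{kr},$$

where $\lambda\ge0$ and the nonnegative matrices $\mathbf A,\mathbf B,\mathbf C$ have columns that sum to one. The fit minimizes

$$f(\mathcal M)=\sum_{ijk} \bigl(m_{ijk}-x_{ijk}\log m_{ijk}\bigr).$$

In [3, §6.5], ten components are fitted to a $4952\times6955\times11$ tensor of SIAM publications. No sparsity penalty is used. Yet only 11 of the 110 entries of the journal factor exceed $0.01$, and nine components sit on a single journal each. This suggests a question. *Would the components line up with the slices even if the slices meant nothing?*

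The extreme form of this pattern is the *slice model*. It has $R=K$ and $\mathbf C=\mathbf I$, the weight $\lambda_k$ is the total of slice $k$, and $\mathbf a_k,\mathbf b_k$ are the normalized row and column sums of that slice. We identify models that differ only in the order of their components.

### 1.1. Contributions

We work with $K$ and $R$ fixed and the number of counts $\nu$ tending to infinity. Below, $d$ is the number of counts per row or column.

- We prove that if $R/d$ is large and the source is diffuse, then every global minimizer has at most $K+R$ nonzeros in $\mathbf C$, whatever the true factors are. Each small slice belongs to exactly one component. For $R=K$ and equally likely slices, the slice model is the unique global minimizer (Theorem 3.2).
- We consider an arbitrary count matrix whose counts receive random slice labels. The slice model is the unique global minimizer when $d\le(1-o(1))\sqrt K$, and this can fail when $d\ge\sqrt K+2$ (Theorem 4.1).
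- For binary matrices with random labels, the slice model is a strict local minimizer for every $K\ge2$, even with $d$ of order $K\log\nu$ (Theorem 4.3).
- We show that the condition of Theorem 3.2 for the slice model is optimal up to a constant. We also give a correctly specified model in which maximum likelihood is inconsistent for $\mathbf C$, although a graph search estimates it consistently (§5).

### 1.2. Related Work

Chi and Kolda remark that their factors may be sparse without a penalty. Their convergence theory assumes at least $R$ nonzeros in every hyperslice [3, Assumption 3.2]. Theorem 3.2 describes the optimum when the long modes miss this requirement by a large constant factor.

The known explanations of exact zeros do not account for the short mode. Lindsay's theorem [9] bounds the support of a row of $\mathbf C$ by the number of nonzeros in its slice, which here tends to infinity. Gillis and Glineur [5] deduce sparse factors from sparse data, but for underapproximations. Kubjas, Robeva, and Sturmfels [8] study likelihood maxima on the boundary for matrices of fixed size. On the statistical side, Llosa-Vite et al. [10] derive the Fisher information at positive parameters, and López et al. [11] prove error bounds when the Poisson means are bounded below.

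That many incidental parameters can spoil the estimate of a few others goes back to Neyman and Scott [13], and overfitting in the matrix version of the model is well known [1]. To our knowledge, earlier work does not identify the overfitted optimum, its zeros, or the threshold at which it takes over.

We use several familiar ideas. Lemma 2.1 combines the free energy of Neal and Hinton [12] with the closed-form rank-one fit [6], and its objective is equivalent to that of [16]. The perturbation in Lemma 2.2 is modeled on the "scooch" of [3]. The last exchange in §3.4 is akin to the convexity argument for the sparsity of minimum-entropy couplings [7].

## 2. Notation and Preliminaries

### 2.1. Notation

We view $\mathcal X$ as a list of $\nu$ *counts*. Count $t$ has row $i(t)$, column $j(t)$, slice $k(t)$, and fitted value $m_t$. We drop the argument $t$ when it is clear. An *index* $u$ is a row or a column, so each count lies at two indices. We write $t\sim u$ if $t$ lies at $u$, and $t\in k$ if $k(t)=k$.

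Slice $k$ has $n_k$ counts, and $n=\nu/R$. A set $S$ of slices has $n_S$ counts, of which $d_u^S$ lie at $u$. We abbreviate $d_u^{\{k\}}$ to $d_u^k$. The largest number of counts at one index is $D$. We put $\phi(z)=z\log z$, with $\phi(0)=0$.

Constants in $O(\cdot)$ may depend on $K$, $R$, and the other fixed parameters. "With high probability" (w.h.p.) means with probability tending to one. In each of our random models, w.h.p.

$$D=O(\log\nu),\qquad n_k=\pi_k\nu+O\bigl(\sqrt{\nu\log\nu}\bigr),\tag{2.1}$$

for fixed $\pi_k>0$. We assume (2.1) in all asymptotic arguments.

We use the Efron–Stein inequality [4] in the following form. If a function of $\nu$ independent variables changes by at most $a$ when one variable changes, then its variance is at most $\nu a^2$.

### 2.2. Allocations

An *allocation* is a vector $p\in[0,1]^\nu$. Its marginals and its mass are

$$w_u=\sum_{t\sim u}p_t,\qquad h_k=\sum_{t\in k}p_t,\qquad |p|=\sum_tp_t .$$

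Its score is

$$Q(p)=\sum_u\phi(w_u)+\sum_k\phi(h_k)-\sum_t\phi(p_t)-2\phi(|p|).$$

A model with finite $f$ has *responsibilities* $p_t^r=\lambda_ra_{ir}b_{jr}c_{kr}/m_t$. We denote their marginals by $w_{ur}$ and $h_{kr}$.

**Lemma 2.1.** *The responsibilities of any model satisfy $\nu-f(\mathcal M)\le\sum_rQ(p^r)$. Moreover, $\nu-\min f$ is the maximum of $\sum_rQ(p^r)$ over allocations with $\sum_rp^r=\mathbf 1$. At a global minimizer the responsibilities attain this maximum, $\lambda_r=|p^r|$, and if $\lambda_r>0$ then*

$$a_{ir}=\frac{w_{ir}}{\lambda_r},\quad b_{jr}=\frac{w_{jr}}{\lambda_r},\quad c_{kr}=\frac{h_{kr}}{\lambda_r},\quad p_t^r=\frac{w_{ir}w_{jr}h_{kr}}{\lambda_r^2m_t},\quad Q(p^r)=\sum_tp_t^r\log m_t.\tag{2.2}$$

*Proof.* By Jensen's inequality, $\log m_t$ is the maximum of $\sum_rp_t^r\log(\lambda_ra_{ir}b_{jr}c_{kr}/p_t^r)$ over probability vectors $(p_t^r)_r$, attained at the responsibilities. Substitute this into $-f=\sum_t\log m_t-\sum_r\lambda_r$. For fixed $p^r\neq0$, the terms of component $r$ are maximized uniquely by $\lambda_r=|p^r|$ and the normalized marginals, with value $Q(p^r)-|p^r|$. For $p^r=0$ they are maximized by $\lambda_r=0$. Exchanging the two maximizations gives all the claims. ∎

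At a global minimizer, no set of counts can be fitted too badly.

**Lemma 2.2.** *Let $\mathcal M$ be a global minimizer with $\lambda_r>0$, and let $F$ be a set of $z\ge1$ counts in slice $k$. Then*

$$\frac1z\sum_{t\in F}\log m_t\ \ge\ \log\frac{h_{kr}+z}{\lambda_r^2}-3\Bigl(1+\frac z{\lambda_r}\Bigr)^2 .$$

*Proof.* Component $r$ has entries $\lambda_r^{-2}w_{ir}w_{jr}h_{kr}$. Add the marginals of $F$ to its three vectors, keeping the factor $\lambda_r^{-2}$. No fitted value decreases, and those on $F$ become at least $(h_{kr}+z)/\lambda_r^2$. The sum of all entries grows by $(\lambda_r+z)^3/\lambda_r^2-\lambda_r\le3z(1+z/\lambda_r)^2$. The claim follows because $f$ cannot decrease. ∎

### 2.3. The Mixing Bound

We need to limit what a component based on a set $S$ of slices can gain from counts in other slices. For an allocation $p$ that vanishes on $S$ and a vector $y\ge0$ of length $K$, let

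$$\Psi_S(p,y)=\sum_tp_t\log\frac{y_{k(t)}}{p_t}+\sum_u\bigl[\phi(d_u^S+w_u)-\phi(d_u^S)\bigr].$$

Terms of the first sum with $p_t=0$ are zero. The *mixing bound* is

$$\Psi_S(p,y)\le\varepsilon\sum_kn_ky_k+\xi,\qquad y\in[0,3/4]^K,\tag{2.3}$$

where $\xi=O(\nu^{2/3})$ does not depend on $S$, $p$, or $y$. We will prove it for suitable ranges of $S$, $p$, and $y$ in two random models. In spite of its error term, it yields exact zeros.

**Lemma 2.3.** *Let $\alpha,\alpha'>0$ and $0<\varepsilon<\alpha^2\alpha'$ be constants. Suppose that a global minimizer satisfies*

$$\lambda_r\ge\alpha n,\qquad m_t\ge\alpha' n_{k(t)}/n^2\ \text{ for all }t,\qquad \sum_{k\notin S}h_{kr}=O(\nu^{2/3}).$$

*Suppose also that (2.3) holds whenever $p$ and $y$ are supported on one slice outside $S$. Then, for large $\nu$, $h_{kr}=0$ for all $k\notin S$.*

*Proof.* Fix $k\notin S$. Take $y_k=1/(eD^2)$ and $p_t=d_i^Sd_j^S/D^2$ on slice $k$. Since $\phi(z+w)-\phi(z)\ge w(1+\log z)$ for $z>0$, we have $\Psi_S(p,y)\ge|p|$. Thus (2.3) gives

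$$\sum_{t\in k}d_i^Sd_j^S\le\varepsilon n_k+o(\nu).$$

By (2.2), every count outside $S$ has $p_t^r=O(D^2\nu^{-1/3})$. Hence $w_{ur}\le d_u^S+O(D^3\nu^{-1/3})$, and so $w_{ir}w_{jr}\le d_i^Sd_j^S+o(1)$ uniformly. Summing the formula for $p_t^r$ over slice $k$ yields

$$h_{kr}\le h_{kr}\,\frac{\varepsilon+o(1)}{\alpha^2\alpha'} .$$

This forces $h_{kr}=0$. ∎

## 3. Sparsity of the Short Factor

### 3.1. The Sampling Model

As in [3, §6.1], we draw the counts independently. Each falls in cell $(i,j,k)$ with probability $\pi_kP_k(i,j)$, where $P_k$ is a probability distribution. This is the law of a Poisson tensor given its total. The sizes $I,J$ and the distributions $P_k$ may vary with $\nu$, and no low-rank structure is required.

**Assumption 3.1.** *For all $i,j,k$,*

$$n\sum_{j'}P_k(i,j')\le\delta,\qquad n\sum_{i'}P_k(i',j)\le\delta,\qquad n^2P_k(i,j)\le\delta^2 .$$

For example, let $I=J$ and $\nu=dI$. If each $P_k$ has uniform marginals and entries at most $L/I^2$, then we may take $\delta=d\sqrt L/R$.

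Under the assumption, an index has at most $R\delta$ counts in expectation. Therefore $\Pr(D\ge z)\le2\nu(R\delta)^{z-1}/z!$, and (2.1) holds w.h.p.

**Theorem 3.2 (Collapse of the short factor).** *For every $g\ge1$ there are $\delta,c_0>0$, depending only on $g$, with the following property. Let $K,R\ge2$, let $\pi_k\le g/R$ for all $k$, and suppose that Assumption 3.1 holds. Then w.h.p. every global minimizer of $f$ satisfies the following.*

*(a) Each row of $\mathbf C$ has at most one entry in $(0,1/2]$. Hence $\mathbf C$ has at most $K+R$ nonzeros.*

*(b) If $\pi_k\le c_0/R$, then row $k$ of $\mathbf C$ has exactly one nonzero.*

*(c) If $R=K$ and all $\pi_k=1/K$, then the minimizer is the slice model.*

Beyond (2.1), randomness enters only through the next lemma, which is proved in Appendix A.

**Lemma 3.3.** *For all $x\ge1$ and $\varepsilon\in(0,1)$ there is $\delta=\delta(x,\varepsilon)>0$ such that, under Assumption 3.1, the following hold w.h.p. with $\xi=(K+1)\log(\nu+1)$.*

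*(a) The bound (2.3) holds whenever $n_S\le xn$ and $|p|\le xn$.*

*(b) Every allocation $p\ne0$ has $Q(p)\le\sum_kh_k\log(en_k)+2|p|\log(1/|p|+\varepsilon/n)+\xi$.*

*(c) If $k\in S$ and $n_S\le xn$, then at most $\varepsilon n_k$ counts of slice $k$ share an index with another count of $S$.*

In §§3.2–3.4 we fix a global minimizer, assume these conclusions, and take $\nu$ large, so that $n_k\le2gn$. The values of $x$ and $\varepsilon$ are chosen in (3.2). Put $\mu_t=n^2m_t/n_{k(t)}$. By (2.2) and Lemma 3.3(b),

$$\sum_tp_t^r\log\mu_t\le\lambda_r\log\bigl(e(n/\lambda_r+\varepsilon)^2\bigr)+\xi\qquad\text{if }\lambda_r>0.\tag{3.1}$$

### 3.2. No Component Is Light

**Lemma 3.4.** *There is $c_1\in(0,1]$, depending only on $g$, such that $\lambda_r\ge c_1n$ for all $r$.*

*Proof.* We first show that an extra component would lower $f$ by a multiple of $n$. Summing (3.1) and applying Jensen's inequality with weights $\lambda_r/\nu$ gives

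$$\sum_t\log\mu_t\le\nu\log(4e)+R\xi\le3\nu.$$

Arrange the counts on a circle, slice by slice, and let $z=\lfloor n/(4ge^5)\rfloor$. By averaging, some arc $F$ of $z$ counts has $\sum_{t\in F}\log\mu_t\le3z$. Let $z_k$ of its counts lie in slice $k$. At most two slices have $0<z_k<n_k$, so the log-sum inequality gives $\sum_kz_k\log(n_k/z_k)\le z\log(4gn/z)$.

Add to the model the outer product of the three marginals of $F$, divided by $z^2$. This component has weight $z$, and its value at $t\in F$ is at least $z_{k(t)}/z^2$. So $f$ falls by at least

$$\sum_{t\in F}\log\frac{z_{k(t)}}{z^2m_t}-z\ \ge\ z\Bigl(2\log\frac nz-\log\frac{4gn}z-4\Bigr)\ \ge\ z .$$

We now return to $R$ components by merging two allocations of the enlarged model. The function $Q(p)+2\phi(|p|)$ is superadditive. Indeed, $\phi$ is superadditive, and for each row the term $\phi(w_i)-\sum_{t\sim i}\phi(p_t)$ is concave and homogeneous of degree one.

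Let $\lambda\le n$ and $\lambda'\le2n$ be the two smallest original weights. The responsibilities of these components have not increased. Merging them therefore costs at most

$$2\bigl[\phi(\lambda+\lambda')-\phi(\lambda)-\phi(\lambda')\bigr]\le2\lambda\log(3en/\lambda).$$

By Lemma 2.1 and optimality, this cost is at least $z$. That bounds $\lambda/n$ below in terms of $g$. ∎

We can now fix the remaining constants, all of which depend only on $g$:

$$c_2=e^{-3(1+2g/c_1)^2},\quad\tau=\frac{c_2}{4e^2},\quad\gamma=c_1^2\tau^2,\quad\varepsilon=\frac\gamma2,\quad x=\frac{2g}{\tau\gamma^2}.\tag{3.2}$$

### 3.3. Entries Are Zero or Large

**Lemma 3.5.** *Every weight satisfies $\lambda_r\le n/\tau$. For all $k$ and $r$, either $h_{kr}=0$ or $h_{kr}\ge\gamma n_k$.*

*Proof.* Let $\theta_{kr}=n^2h_{kr}/(n_k\lambda_r^2)$. Apply Lemma 2.2 first to a single count, and then to a whole slice and the lightest component. This gives

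$$\mu_t\ge c_2\max_r\theta_{k(t)r},\qquad\sum_{t\in k}\log\mu_t\ge n_k\log c_2.\tag{3.3}$$

Call slice $k$ *scattered* if $\max_r\theta_{kr}<\tau$. Put $\sigma_k=1$ for scattered slices and $\sigma_k=\tau$ for the others. Call $(k,r)$ *weak* if $\theta_{kr}<\tau\sigma_k$, so that every pair in a scattered slice is weak. Let $S_r$ be the set of $k$ for which $(k,r)$ is not weak, and define

$$W_r=\sum_{k\notin S_r}h_{kr},\qquad V_r=\sum_{k\notin S_r}\sum_{t\in k}p_t^r\log\frac{\mu_t}{\sigma_k}.$$

Use the second part of (3.3) on the scattered slices and the first part on the others. We obtain $\sum_rV_r\ge(\log c_2)\sum_rW_r$. We claim that, on the other hand,

$$V_r\le W_r\log(4e\tau)+\xi.\tag{3.4}$$

If $\lambda_r>n/\tau$, then every $\theta_{kr}<\tau^2$, so $S_r$ is empty. In this case (3.4) follows from (3.1), because $\varepsilon\le\tau\le\sigma_k$.

Suppose that $\lambda_r\le n/\tau$. Each $k\in S_r$ has $\theta_{kr}\ge\tau^2$ and hence $h_{kr}\ge\gamma n_k$. Therefore

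$$n_{S_r}\le n/(\tau\gamma).\tag{3.5}$$

Let $p$ be the part of $p^r$ outside $S_r$. Take $y_k=\min\{3/4,\ h_{kr}/(\varepsilon n_k)\}$ outside $S_r$, and $y_k=0$ on $S_r$. We have $w_{ur}\le d_u^{S_r}+w_u$ and $\phi(z+w)-\phi(z)\ge w\log(z+w)$. Hence (2.2) and (2.3) give

$$\sum_tp_t\log\frac{y_k\mu_t}{\theta_{kr}}=\sum_tp_t\log\frac{y_kw_{ir}w_{jr}}{p_t}\le\Psi_{S_r}(p,y)\le W_r+\xi .$$

A weak pair with $h_{kr}>0$ has $\theta_{kr}/y_k=\max\{4\theta_{kr}/3,\ \varepsilon n^2/\lambda_r^2\}\le4\tau\sigma_k$. This proves (3.4).

Since $c_2=4e^2\tau$, the two bounds on $\sum_rV_r$ imply $\sum_rW_r\le R\xi$. So no slice is scattered and no weight exceeds $n/\tau$. By (3.3), $\mu_t\ge c_2\tau$ for all $t$. Lemma 2.3 with $\alpha=c_1$ and $\alpha'=c_2\tau$ now shows that $h_{kr}=0$ for $k\notin S_r$. ∎

### 3.4. Counting the Nonzeros

*Proof of Theorem 3.2(a) and (b).* Fix a slice $k$. By Lemma 3.5, at most $1/\gamma$ components *meet* it, meaning that $h_{kr}>0$. Let $S$ consist of all slices met by these components. By (3.5), $n_S\le xn$. Call a count of slice $k$ *free* if it shares no index with another count of $S$. By Lemma 3.3(c), at most $\gamma n_k/2$ counts of slice $k$ are not free.

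Let $r\neq r'$ meet slice $k$. A free count has $w_{ir}=w_{jr}=p_t^r$, so the terms of $Q(p^r)$ that involve only this count add up to $\phi(p_t^r)$. The same holds for $r'$. Moving an amount $z$ of the count from $r'$ to $r$ changes the remaining terms by $G(z)-G(0)$, where

$$G(z)=\phi(h_{kr}+z)+\phi(h_{kr'}-z)-2\phi(\lambda_r+z)-2\phi(\lambda_{r'}-z).$$

If the count were shared by $r$ and $r'$, the total score would have second derivative at least $1/p_t^r+1/p_t^{r'}-4/(c_1n)>0$ at $z=0$. This contradicts maximality. So each free count belongs wholly to one component. Since $h_{kr},h_{kr'}\ge\gamma n_k$, both $r$ and $r'$ own a free count. Moving either count to the other component shows that $G(1)\le G(0)$ and $G(-1)\le G(0)$.

For $z>1$, let

$$\Delta(z)=\phi(z+1)+\phi(z-1)-2\phi(z)=\sum_{\ell\ge1}\frac{z^{1-2\ell}}{\ell(2\ell-1)} .$$

The series shows that $\Delta(h)>2\Delta(\lambda)$ whenever $1<h\le\lambda/2$. If $c_{kr}$ and $c_{kr'}$ were both at most $1/2$, we would get $G(1)+G(-1)>2G(0)$, a contradiction. A column of $\mathbf C$ has at most one entry above $1/2$, so (a) follows.

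For (b), take $c_0=c_1/3$. Then $n_k\le c_1n/2$, so no entry of row $k$ exceeds $1/2$. The row is nonzero because $f$ is finite. ∎

### 3.5. Equally Likely Slices

The next lemma does not use Assumption 3.1, and we will apply it again in §4.

**Lemma 3.6.** *Let $R=K$, $\pi_k=1/K$, $1<s\le3/2$, and $0<\varepsilon\le(\log s)/100$. Let $\mathcal M$ be a global minimizer. Suppose that (2.3) holds whenever $S$ is a single slice, $\sum_ky_k\le s$, and $|p|\le\max\{2n,\max_r\lambda_r\}$. Then, for large $\nu$, $\mathcal M$ is the slice model.*

*Proof.* Let $\zeta_t=\log(d_i^kd_j^k)\ge0$, where $k=k(t)$, and let $v(z)=\phi(z)-z+1\ge0$. The slice model has

$$\nu-f=\sum_t\zeta_t-\sum_k\phi(n_k)=\sum_t\zeta_t-\nu\log n-O(\log\nu).\tag{3.6}$$

Take a component with $\lambda_r>0$, and let $k$ maximize $c_{kr}$. Split $p^r=p'+p''$, where $p'$ is the part in slice $k$, and put $W_r=|p''|$. Since $w_u'\le d_u^k$, convexity gives

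$$\phi(w_u'+w_u'')\le\phi(w_u')+\phi(d_u^k+w_u'')-\phi(d_u^k).$$

For a column, $\phi(w_j')\le w_j'\log d_j^k$. For a row, $\phi(w_i')-\sum_{t\sim i}\phi(p_t')\le w_i'\log d_i^k$, because entropy is at most the logarithm of the support size.

Put $y_k=0$, and $y_\ell=sc_{\ell r}\le3/4$ for $\ell\ne k$. Dropping the nonpositive term $h_{kr}\log c_{kr}$, we obtain

$$Q(p^r)\le\sum_tp_t^r\zeta_t-\phi(\lambda_r)-W_r\log s+\Psi_{\{k\}}(p'',y).$$

The last term is at most $2\varepsilon nW_r/\lambda_r+\xi$. Sum over $r$, use $\sum_r\phi(\lambda_r)=\nu\log n+n\sum_rv(\lambda_r/n)$, and compare with (3.6). Reading $W_r$ and $W_r/\lambda_r$ as zero when $\lambda_r=0$, we find

$$\sum_r\Bigl[nv(\lambda_r/n)+W_r\log s-2\varepsilon nW_r/\lambda_r\Bigr]\le K\xi+O(\log\nu).$$

If $\lambda_r<n/2$, the bracket is at least $n/10$. Otherwise it is at least $nv(\lambda_r/n)+\varepsilon W_r$. Hence $\lambda_r=(1+o(1))n$ and $W_r=O(\nu^{2/3})$ for every $r$. In particular, different components have different main slices.

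Lemma 2.2 with $z=1$ now gives $m_t\ge n_{k(t)}/(25n^2)$. Lemma 2.3 with $\alpha=1/2$ and $\alpha'=1/25$ gives $W_r=0$. So each $p^r$ is the indicator of a slice, and (2.2) identifies $\mathcal M$. ∎

Theorem 3.2(c) follows from Lemmas 3.3(a), 3.5, and 3.6 with $s=3/2$.

## 4. Random Labels on Arbitrary Data

We now drop the sampling model for the long modes. Start with any count matrix that has total $\nu$ and row and column sums at most $d$. Form a tensor by giving each count an independent, uniformly random slice, and take $R=K$. The matrix may be highly structured, while the slices carry no information about it.

### 4.1. The Global Threshold

**Theorem 4.1 (Sharp threshold).**

*(a) For each $\rho<1$ there is $K_0$ such that, if $K\ge K_0$ and $d\le\rho\sqrt K$, then for every sequence of such matrices the slice model is w.h.p. the unique global minimizer.*

*(b) If $K\ge5$ and $d\ge\sqrt K+2$, there is a sequence of such matrices for which the slice model is w.h.p. not a global minimizer.*

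Part (a) follows from Lemma 3.6 and the next lemma, which is proved in Appendix B.

**Lemma 4.2.** *Let $1<s\le3/2$ satisfy $\rho\sqrt s<1$, and let $\varepsilon>0$. If $K\ge K_0(\rho,s,\varepsilon)$ and $d\le\rho\sqrt K$, then w.h.p. (2.3) holds for every single slice $S$, every $p$ that vanishes on $S$, and every $y\in[0,3/4]^K$ with $\sum_ky_k\le s$.*

*Proof of Theorem 4.1(b).* Take a block diagonal matrix of $d\times d$ all-ones blocks, with the number of blocks divisible by $K$. Allocate equally many whole blocks to each component. Since $\sum_k\phi(h_k)\ge n\log(n/K)$, the total score is at least $\nu\log(d^2/K)-\nu\log n$.

By Jensen's inequality, $\mathbb E\zeta_t\le2\log(1+d/K)$. Changing one count changes $\sum_t\zeta_t=\sum_{u,k}\phi(d_u^k)$ by $O(\log\nu)$. By Efron–Stein and (3.6), the slice model therefore has, w.h.p.,

$$\nu-f\le2\nu\log(1+d/K)-\nu\log n+o(\nu).\tag{4.1}$$

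The hypotheses give $d(\sqrt K-1)>K$, that is, $d/\sqrt K>1+d/K$. So the block allocation is better. ∎

### 4.2. Local Optimality

Far beyond this threshold, the slice model is still a point at which CP-APR [3] stops.

**Theorem 4.3.** *Let $K\ge2$, let the matrix be binary, and let $d\le\frac13(K-1)\log\nu$. Then w.h.p. the slice model is a strict local minimizer of $f$ and satisfies the KKT conditions with strict complementarity.*

*Proof.* Absorb the weights into $\mathbf C$. At the slice model, the derivative of $f$ in each positive entry is zero. The derivative in a zero entry of $\mathbf a_k$ or $\mathbf b_k$ is $n_k>0$. In the entry $(\ell,k)$ of $\mathbf C$ with $\ell\ne k$, it is $1-\Phi_{\ell k}$, where

$$\Phi_{\ell k}=\frac{n_\ell}{n_k^2}\,Z,\qquad Z=\sum_{t\in\ell}\frac{d_i^k\,d_j^k}{d_i^\ell\,d_j^\ell}.$$

Condition on $k(t)=\ell$, and suppose that row $i$ holds $q$ other counts. Then

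$$\mathbb E\,\frac{d_i^k}{d_i^\ell}=\frac qK\int_0^1\Bigl(1-\frac{1-z}K\Bigr)^{q-1}dz=1-\Bigl(1-\frac1K\Bigr)^q\le1-\nu^{-1/3}.$$

The same holds for the column. The two ratios are conditionally independent because the matrix is binary. Hence $\mathbb EZ\le n(1-\nu^{-1/3})$.

The contribution of a count to $Z$ is at most $d^2$, and it is independent of all but $O(d^2)$ of the others. So $\operatorname{Var}Z=O(\nu d^6)$, and w.h.p. $\Phi_{\ell k}\le1-\nu^{-1/3}+\nu^{-2/5}<1$. This proves strict complementarity.

On the face where the zero entries stay zero,

$$f=\sum_k\Bigl(\lambda_k-n_k\log\lambda_k-\sum_id_i^k\log a_{ik}-\sum_jd_j^k\log b_{jk}\Bigr).$$

Its Hessian is positive definite, so the second-order sufficient conditions [14, Ch. 12] hold. ∎

## 5. Consequences for Estimation

Let $I=J$, $\nu=dI$, $R=K$, and $\pi_k=1/K$. Let $\delta\le1$ be the constant of Theorem 3.2 for $g=1$. If the $P_k$ have uniform marginals and entries at most $L/I^2$, then the slice model is optimal once $K\ge d\sqrt L/\delta$. The dependence on $d$ and $L$ cannot be improved.

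**Proposition 5.1.** *Let $2\le L\le K$, and let every $P_k$ be uniform on the same $L$ diagonal blocks of size $I/L$. If $K<d(\sqrt L-1)$, then w.h.p. the slice model is not a global minimizer.*

*Proof.* The tensor of true means has nonnegative rank $L\le R$. Its value of $\nu-f$ is $\nu\log(nL/I^2)=\nu\log(Ld^2/K^2)-\nu\log n$. The proof of (4.1) applies unchanged, and $d\sqrt L/K>1+d/K$. ∎

Next we take a correctly specified model with perfectly separated components. Split the rows and the columns into $K$ equal blocks, and let $\mathbf a_r^*$ and $\mathbf b_r^*$ be uniform on block $r$. Take equal weights, and let $\mathbf C^*$ be any doubly stochastic matrix with entries in $(0,2/K]$.

**Corollary 5.2.** *In this model, let $d>1$ and $K\ge2d^2/\delta^2$. Then w.h.p. the maximum likelihood estimate of $\mathbf C^*$ is a permutation matrix, and the factor match score of [3] is at most $2/\sqrt K$. Nevertheless, $\mathbf C^*$ can be estimated consistently up to the order of its columns.*

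*Proof.* The marginals of $P_k$ are at most $2/I$, and its entries are at most $2K/I^2$. So Assumption 3.1 holds, and Theorem 3.2(c) applies. The factor match score is at most the largest cosine between a column of $\mathbf C^*$ and a coordinate vector. That cosine is at most $(2/K)/K^{-1/2}$.

Now regard the counts as edges between rows and columns. Each block is a random bipartite graph of mean degree $d>1$, so w.h.p. it has exactly one connected component of linear size [2]. Within block $r$, the slice labels are independent samples from $\mathbf c_r^*$ and are independent of the edges. The label frequencies in the $K$ largest connected components therefore converge to the columns of $\mathbf C^*$. ∎

## 6. Conclusions & Future Work

Sparsity in the long modes can force exact zeros in the short factor, however many counts each slice contains. In this regime, a component that sits on one slice is not by itself evidence of structure. Since the effect occurs at the global minimizer, a better solver will not remove it. A natural check is to refit after randomizing the slice labels.

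We do not claim that the SIAM components in [3] are artifacts. Those data have dependent counts and very uneven marginals, and they lie outside our hypotheses. Our proof also gives a very small $\delta$, and all of our theorems are asymptotic. It would be useful to find the best constant in Assumption 3.1, to allow a few very frequent indices, and to let $K$ grow with $I$ and $J$.

## Appendix A. Proof of Lemma 3.3

Condition on the slices of all counts. Put

$$\kappa=\frac{2\log(2/\varepsilon)}{1-e^{-\varepsilon/202}},\qquad\Lambda=4e^\kappa .$$

Choose $\delta$ so that $\Lambda\delta\le\varepsilon$, $(1+2\Lambda\delta x)^2\le2$, and $4\delta x\le\varepsilon$.

*A first-moment bound.* Fix a set $S$ of slices and a set $F$ of counts outside $S$, of which $N_u$ lie at $u$. Let $\chi_u=N_u$ if $d_u^S>0$, and $\chi_u=(N_u-1)_+$ otherwise. Define

$$T(F)=\sum_u\bigl[\phi(d_u^S+N_u)-\phi(d_u^S)+\kappa\chi_u\bigr],\qquad\omega(F)=2|F|\log\Bigl(1+\Lambda\delta\,\frac{n_S+|F|-1}n\Bigr).$$

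Reveal the counts of $S$, and then those of $F$ one at a time. Suppose that a count of $F$ lands at an index that already holds $z$ counts. This multiplies $e^T$ by $1$ if $z=0$, and by $e^\kappa(z+1)^{z+1}/z^z\le\Lambda z$ otherwise. If $N$ counts have been revealed, $z_u$ of them at $u$, then the expected multiplier is at most

$$\sum_{ij}P_k(i,j)(1+\Lambda z_i)(1+\Lambda z_j)\le(1+\Lambda\delta N/n)^2 .$$

Hence $\mathbb E\,e^{T(F)-\omega(F)}\le1$.

Group the sets $F$ by their numbers of counts in each slice. There are at most $(\nu+1)^K$ groups for each $S$. By Markov's inequality, with probability at least $1-2^K/(\nu+1)$, the sum of $e^{T-\omega}$ over every group is at most $e^\xi$ times the size of the group. On this event, for all $S$ and all $y\ge0$,

$$\log\sum_Fe^{T(F)-\omega(F)}\prod_{t\in F}y_{k(t)}\le\xi+\sum_kn_k\log(1+y_k).\tag{A.1}$$

*Passing to allocations.* Fix data that satisfy (A.1). Let $F$ now contain each count independently with probability $p_t$, and let $\mathbb E_p$ denote the expectation over $F$. The entropy of $F$ is at least $-\sum_t\phi(p_t)$. Also,

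$$\mathbb E_p\,\omega(F)=2\sum_tp_t\,\mathbb E_p\log\Bigl(1+\Lambda\delta\,\frac{n_S+|F\setminus\{t\}|}n\Bigr).$$

Apply Jensen's inequality to this expression and the Gibbs variational inequality to (A.1). We get

$$\sum_tp_t\log\frac{y_{k(t)}}{p_t}+\mathbb E_pT\le\sum_kn_ky_k+2|p|\log\Bigl(1+\Lambda\delta\,\frac{n_S+|p|}n\Bigr)+\xi.\tag{A.2}$$

*Part (b).* Take $S=\emptyset$ and $y_k=h_k/n_k$ in (A.2), and use $\mathbb E_pT\ge\sum_u\phi(w_u)$.

*Part (a).* Fix $S$ and $y$. It is enough to consider a maximizer $p$ of $\Psi_S(\cdot,y)$ subject to $|p|\le xn$. We claim that each count with $p_t>0$ lies at an index $u$ where

$$d_u^S>0\quad\text{or}\quad w_u-p_t\ge p_t/100.\tag{A.3}$$

Suppose not. Then both of its indices satisfy

$$\phi(w_u)-\phi(w_u-p_t)\le\phi(p_t)+p_t\bigl[\phi(1.01)-\phi(0.01)\bigr]\le\phi(p_t)+0.06\,p_t .$$

Setting $p_t=0$ would raise $\Psi_S$ by at least $-p_t\bigl(\log(y_{k(t)}p_t)+0.12\bigr)$. This is positive because $y_{k(t)}\le3/4$, which proves the claim.

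Assign each such count to one index satisfying (A.3), and let $\tilde w_u\le w_u$ be the mass assigned to $u$. The quantity

$$E_u=\mathbb E_p\,\phi(d_u^S+N_u)-\phi(d_u^S+w_u)+\kappa\,\mathbb E_p\chi_u$$

is at least $\kappa\,\mathbb E_p\chi_u$ by Jensen's inequality. We check that $E_u\ge\tilde w_u\log(2/\varepsilon)$ in each of three cases.

- If $d_u^S>0$, then $\mathbb E_p\chi_u=w_u$.
- If $d_u^S=0$ and $w_u<\varepsilon/2$, then $E_u\ge-\phi(w_u)$, since $\phi\ge0$ on the nonnegative integers.
- If $d_u^S=0$ and $w_u\ge\varepsilon/2$, then each assigned count has $w_u-p_t\ge w_u/101\ge\varepsilon/202$. Since $\chi_u\ge\frac12N_u\mathbf 1_{N_u\ge2}$, we get $\mathbb E_p\chi_u\ge\frac12\tilde w_u(1-e^{-\varepsilon/202})$.

Thus $\sum_uE_u\ge|p|\log(2/\varepsilon)$. Applying (A.2) to $\varepsilon y$ gives

$$\Psi_S(p,y)+|p|\log2\le\varepsilon\sum_kn_ky_k+2|p|\log(1+2\Lambda\delta x)+\xi .$$

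By the choice of $\delta$, this implies (2.3).

*Part (c).* A given count shares an index with another count of $S$ with probability at most $2\delta x\le\varepsilon/2$. Relocating one count changes the number of such counts by at most 5. The claim follows from the Efron–Stein and Chebyshev inequalities and a union bound over $k$ and $S$. ∎

## Appendix B. Proof of Lemma 4.2

We may assume that $y$ vanishes on $S$. Write $Y=\sum_ky_k$ and $y_t=y_{k(t)}$. Let

$$\ell(a)=\max_{0\le p\le1}p\log(e^2a/p).$$

This function equals $ea$ for $a\le1/e$ and $2+\log a$ otherwise. It is increasing, and $0\le\ell(a)\le\min\{ea,2\sqrt a\}$.

*Reduction to one index.* Split the first sum in $\Psi_S$ equally between the two indices of each count. For an index $u$, put $q=d_u^S$, $z=q+w_u$, and $U(z)=\sum_{t\sim u}\ell(z^2y_t)$. Twice the contribution of $u$ is

$$\sum_{t\sim u}p_t\log\frac{y_t}{p_t}+2\phi(z)-2\phi(q)\ \le\ U(z)-2\bigl[z-q-q\log(z/q)\bigr].$$

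The bracket is nonnegative, and it is read as $z$ when $q=0$.

Let $\beta=(1-\rho\sqrt s)/3$, and let $z_0\ge1$ satisfy $(1+\log z_0)/z_0\le\beta$. The bracket is at least $(1-\beta)z$ when $z\ge z_0q$. Therefore $\Psi_S(p,y)\le\frac12\sum_u\psi_u$ for every $p$, where

$$\psi_u=U(z_0q)+\sup_{0\le z\le z_0}[U(z)-2z]_++\sup_{z\ge z_0}[U(z)-2(1-\beta)z]_+ .$$

Let $\vartheta$ be the number of counts at $u$ divided by $K$, so that $\vartheta\le K^{-1/2}$. We bound the expectations of the three terms for fixed $y$.

*First term.* From $\ell(a)\le ea$,

$$\mathbb E\,U(z_0q)\le ez_0^2\,\mathbb E\Bigl[q^2\sum_{t\sim u}y_t\Bigr]\le ez_0^2(\vartheta+\vartheta^2)\,\vartheta Y .$$

*Second term.* Let $Y'$ be the sum of the $y_t$ at $u$ with one largest term omitted. Since $y_t\le3/4$, we have $U(z)\le\sqrt3\,z+ez^2Y'$. For $z\le z_0$ it follows that

$$U(z)-2z\le z(ez_0Y'-1/4)\le e^2z_0^3Y'^2 .$$

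Moreover, $Y'^2\le\sum_{t\ne t'}y_ty_{t'}$, summed over ordered pairs at $u$. The expectation of this sum is at most $(\vartheta Y)^2$.

*Third term.* For an integer $N\ge z_0$, the variable $U(N)$ is a sum of independent terms in $[0,H]$, where $H=2+2\log N$. Its mean $\bar U$ satisfies

$$\bar U\le eN^2\vartheta Y,\qquad\bar U\le2Nd\sqrt{Y/K}\le2(1-3\beta)N .$$

Since $\beta N\ge1$, every $z\in(N-1,N]$ has

$$[U(z)-2(1-\beta)z]_+\le[U(N)-\bar U-2\beta N]_+\le\frac{(U(N)-\bar U)^8}{(2\beta N)^7}.$$

Rosenthal's inequality [15] states that independent centered variables satisfy

$$\mathbb E\Bigl(\sum X_t\Bigr)^8\le C\Bigl[\Bigl(\sum\mathbb EX_t^2\Bigr)^4+\sum\mathbb EX_t^8\Bigr]$$

for an absolute constant $C$. Here it gives

$$\mathbb E(U(N)-\bar U)^8\le C\bigl[(H\bar U)^4+H^7\bar U\bigr]\le C'H^7N^5\vartheta Y .$$

The third term therefore has expectation at most

$$C'\beta^{-7}\,\vartheta Y\sum_{N\ge z_0}(2+2\log N)^7N^{-2}.$$

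*Summation.* Choose first $z_0$ and then $K_0$ large. The three bounds give $\mathbb E\psi_u\le\varepsilon\vartheta Y/2$. The values of $\vartheta$ sum to $2n$, so

$$\frac12\sum_u\mathbb E\psi_u\le\frac{\varepsilon nY}2\le\varepsilon\sum_kn_ky_k .$$

Finally, $\psi_u$ is a bounded function of $y$ and of the list of at most $d$ labels at $u$, and there are finitely many such lists. The lists at different rows are independent, as are those at different columns. By Chebyshev's inequality, w.h.p. the number of occurrences of each list is within $\nu^{2/3}$ of its mean. Hence $\sum_u\psi_u=\sum_u\mathbb E\psi_u+O(\nu^{2/3})$, uniformly in $y$ and $S$. ∎
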